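# ON THE BEST TRUNCATION OF A FOURIER SERIES DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

Hall (1981) expanded the mean integrated square error of a Fourier series estimate with a nonrandom number of terms, when the $r$th derivative of the density jumps at the boundary. We let the data choose the number of terms. When the $(r+1)$th derivative is square integrable, we find the largest possible asymptotic gain over nonrandom truncation and give a rule which achieves it. When the density and the size of the jump are bounded away from zero, and the $(r+1)$th derivative ranges over a ball in $L^p$, $1\le p<\infty$, we find the minimax exponent of the excess error over the best truncation for the sample. That truncation can be found exactly, with probability tending uniformly to one, if and only if $p>2$.

*AMS subject classification.* Primary 62G07.

*Key words and phrases.* Edge effect; Fourier series; integrated square error; minimax regret; truncation point.

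## 1. Introduction.

Hall (1981) measured the cost of edge effects for the Fourier series estimate of a density $f$ on $(-\pi,\pi)$. Suppose that, for some $r\ge0$,

**(H)** $f,\dots,f^{(r)}$ are absolutely continuous on $[-\pi,\pi]$, $f^{(j)}(\pi-)=f^{(j)}(-\pi+)$ for $0\le j<r$, and $\Delta=f^{(r)}(\pi-)-f^{(r)}(-\pi+)\ne0$.

Let $I(m)$ be the integrated square error of the estimate with $m$ frequencies, based on $n$ observations. Hall's Theorem 1 states that, for nonrandom $m\to\infty$,

$$EI(m)=\frac m{n\pi}+\frac{\Delta^2}{(2r+1)\pi m^{2r+1}}+o(m/n+m^{-2r-1}).\tag{1}$$

The leading terms are least at $m=\mu=(n\Delta^2)^{1/(2r+2)}$. Since $r$ and $\Delta$ are unknown, one must use an index $M$ computed from the sample, and (1) does not say how small $EI(M)$ can be. A lower bound is $EI(m_0)$, where the unobservable index $m_0$ minimizes $I$ itself.

Rules based on unbiased risk estimation were studied by Hart (1985), Diggle and Hall (1986) and Hall (1987). Oracle inequalities such as those of Arlot and Lerasle (2016) establish first order optimality. In Gaussian regression, Kneip (1994) obtained a remainder whose analogue here is $O(\mu^{1/2}/n)$. The closest work on finer behaviour is that of Maillard (2021), who approximated hold-out and incomplete $V$-fold criteria by Brownian motion with drift, for cosine series with monotone squared coefficients. These results concern particular criteria. In the classical kernel setting there is a bound for all rules: Hall and Marron (1991) showed that the bandwidth minimizing integrated square error cannot be estimated with relative error below order $n^{-1/10}$, even for very smooth densities.

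We determine what the best truncation rule can do. Theorem 1 shows that if $f^{(r+1)}\in L^2$, the least attainable error lies *below* that of every nonrandom truncation, by an explicit term of order $\mu^{1/3}/n$. One rule attains it without knowledge of $r$ or $f$. Theorem 2 treats classes in which $f$ and $|\Delta|$ are bounded away from zero and $f^{(r+1)}$ is bounded in $L^p$. There the minimax value of $nE\{I(M)-I(m_0)\}$ has order

$$\mu^{p/(4p-2)}\quad(1\le p\le2),\qquad\qquad \mu^{(4-p)/(3p)+o(1)}\quad(2<p<\infty).$$

The case $p=1$ is Hall's smoothness assumption. For $p>2$ our rule equals $m_0$ with probability tending to one, and its probability of error has the best possible exponent. For $p>4$ its excess error is $o(1/n)$. All comparisons are among truncations of the Fourier series, and not with estimates that correct the boundary.

Several ideas are borrowed. Estimating the realized loss by a plug-in method is in the spirit of Hall and Johnstone (1992), and recovering a jump from Fourier coefficients is familiar from Eckhoff (1995). The cube root correction to the extremum of a random walk appears in Daniels and Skyrme (1985). We localize minimizers as in Kim and Pollard (1990), and use the translation property of parabolic drift as in Groeneboom (1989).

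## 2. Fourier series estimators with random truncation.

Let $X_1,\dots,X_n$ be independent with density $f$ satisfying (H). Put $c_j=Ee^{ijX_1}$ and $\hat c_j=n^{-1}\sum_le^{ijX_l}$. The estimate is $(2\pi)^{-1}\sum_{|j|\le m}\hat c_je^{-ijx}$, so that

$$\pi I(m)=\sum_{1\le j\le m}|\hat c_j-c_j|^2+\sum_{j>m}|c_j|^2.$$

Since $\hat c_j\not\to0$, we have $I(m)\to\infty$ as $m\to\infty$. Let $m_0$ be the least minimizer. Write $s=r+1$. Integration by parts gives, for $j\ge1$,

$$c_j=\Delta g_j(1+\delta_j),\qquad g_j=(-1)^{r+j}(ij)^{-s},\qquad \delta_j=-\frac{(-1)^j}{\Delta}\int_{-\pi}^{\pi}e^{iju}f^{(s)}(u)\,du.\tag{2}$$

Our rule estimates $r$ and $\Delta$ at low frequencies, and then substitutes $\hat\Delta g_j$ for $c_j$ in $I(m)$. Let $J=\lceil\log n\rceil$ and $T_J=\sum_{J<j\le2J}|\hat c_j|^2$. Choose the integer $\hat r\ge0$ for which $2\hat r+1$ is nearest to $\log_2(T_J/T_{2J})$. With $\hat r$ in place of $r$ throughout, put

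$$N=\lceil n^{1/(3s)}\rceil,\qquad\hat\Delta=N^{-1}\sum_{N<j\le2N}\operatorname{Re}(\hat c_j/g_j),\qquad\hat\mu=(n\hat\Delta^2)^{1/(2s)}.$$

Let $\hat m$ minimize

$$\sum_{1\le j\le m}\{|\hat c_j|^2-2\hat\Delta\operatorname{Re}(\hat c_j\bar g_j)\}$$

over the integers $m\le n$ in $[\hat\mu/2,2\hat\mu]$. If any step is undefined, set $\hat m=0$.

We need some preliminary bounds. Suppose $f^{(s)}\in L^p$. Constants $c,C$ are uniform in $f$, given $r$, $p$, an upper bound for $\|f^{(s)}\|_p$ and a positive lower bound for $|\Delta|$. These quantities also bound $\sup f$, since $f',\dots,f^{(r)}$ have mean zero. We always take $n$ large. An event is *negligible* if its probability is $O(n^{-10})$. As $I(m_0)\le C$ and $I(m)\le Cn$ for $m\le n$, such events do not affect our expansions or upper bounds.

Put $k=\lfloor\mu\rfloor$ and

$$y_j=n^{1/2}\hat c_j,\qquad\theta_j=n^{1/2}c_j,\qquad\varepsilon_j=y_j-\theta_j,\qquad\omega_j=n^{1/2}\Delta g_j.$$

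Then $|\omega_j|=(\mu/j)^s$ and $\mu\le Cn^{1/2}$. Write $\sum^m$ for $\sum_{j\le m}-\sum_{j\le k}$, a signed sum over the indices between $k$ and $m$. The centred loss is

$$A(m)=n\pi\{I(m)-I(k)\}=\sum\nolimits^m(|\varepsilon_j|^2-|\theta_j|^2)=\sum\nolimits^m(|y_j|^2-2\operatorname{Re}\bar y_j\theta_j).\tag{3}$$

Let $D=EA$ and $Q=A-D$. Since

$$E\varepsilon_j\bar\varepsilon_l=c_{j-l}-c_j\bar c_l,\qquad E\varepsilon_j\varepsilon_l=c_{j+l}-c_jc_l,\tag{4}$$

we have $D(m)=\sum^m(1-|\theta_j|^2)+O(1)$.

Regarded as a real vector, any finite set of the $\varepsilon_j$, $j\ge1$, has covariance eigenvalues in $[\pi\inf f,\pi\sup f]$. To see this, apply $\operatorname{Var}\psi(X_1)=\min_t\int(\psi-t)^2f$ to real trigonometric polynomials $\psi$ without constant term.

**LEMMA 1.** *Let $B$ be an interval of at most $n$ positive integers, let $u_j$ be constants, and let $q>2$. With maxima taken over subintervals $B'$ of $B$,*

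$$\Big\|\max\Big|\sum_{B'}u_j\varepsilon_j\Big|\Big\|_q\le C_q\Big(\sum_B|u_j|^2\Big)^{1/2},\qquad\Big\|\max\Big|\sum_{B'}(|\varepsilon_j|^2-E|\varepsilon_j|^2)\Big|\Big\|_q\le C_q|B|^{1/2}.$$

PROOF. First omit the maxima. Put $v_j(x)=e^{ijx}-c_j$ and $|u|^2=\sum_B|u_j|^2$. The variable $\sum_Bu_jv_j(X_1)$ has variance at most $C|u|^2$ and modulus at most $2n^{1/2}|u|$. By Rosenthal's inequality, a sum of at most $n$ independent copies has $L^q$ norm at most $C_qn^{1/2}|u|$. This gives the first bound.

Next,

$$\sum_B|\varepsilon_j|^2=\frac1n\sum_l\sum_B|v_j(X_l)|^2+\frac2n\sum_lY_l,\qquad Y_l=\operatorname{Re}\sum_{l'<l}\sum_B\overline{v_j(X_l)}v_j(X_{l'}).$$

The first term differs from its mean by at most $4\sum_B|c_j|\le C|B|^{1/2}$. The $Y_l$ are martingale differences. The preceding bound, applied conditionally on $X_l$, gives $\|Y_l\|_q\le C_q(n|B|)^{1/2}$. Burkholder's inequality now gives the second bound.

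To insert the maxima, use the inequality of Móricz (1976): if $q>2$, $w_j\ge0$ and $E|\sum_{B'}\xi_j|^q\le(\sum_{B'}w_j)^{q/2}$ for all $B'$, then $E\max|\sum_{B'}\xi_j|^q\le C_q(\sum_Bw_j)^{q/2}$. ∎

Define

$$L=\begin{cases}\mu^{p/(2p-1)},&p\le2,\\ \mu^{2/3},&p\ge2,\end{cases}\qquad H(m)=\Big|\sum\nolimits^m(1+|\theta_j|^2)\Big|\ge|m-k|.$$

Call a process $U$ *tame* if, for all $q>2$ and $x\ge L$,

$$\big\|\max\{|U(m)|:0\le m\le n,\ H(m)\le x\}\big\|_q\le C_q\{x^{1/2}+L^{-1/2}\min(x,\mu)\}.$$

By Lemma 1, $Q$ and $\Lambda(m)=2\sum^m\operatorname{Re}\bar\theta_j\varepsilon_j$ are tame.

**LEMMA 2.** (a) *There is a $C_0$ such that $D(m)\ge cH(m)\min\{H(m)/\mu,1\}$ whenever $H(m)\ge C_0L$.*

(b) *Let $U,V$ be tame. Suppose that, outside a negligible event, a random index $M$ satisfies $M\le n$ and $D(M)\le U(M)$. If $M$ is reset to $k$ on that event, then $\|H(M)\|_q\le C_qL$ and $\|V(M)\|_q\le C_qL^{1/2}$ for every $q$. This applies to $M=m_0$.*

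PROOF. (a) Since $|\theta_j|\le C(\mu/j)^s$, we always have $D\ge H-C\mu$. This settles $p=1$. It remains to treat $1<p\le2$, as the case $p>2$ follows from $p=2$.

The Hausdorff–Young inequality gives $\sum|\delta_j|^{p/(p-1)}\le C$. For $d=|m-k|\le\mu/2$ we have $H(m)\asymp d$ and

$$D(m)=\sum\nolimits^m\{1-(\mu/j)^{2s}\}+O\Big(1+\Big|\sum\nolimits^m|\delta_j|\Big|\Big).\tag{5}$$

The first sum equals $sd^2/\mu+O(1+d^3/\mu^2)$ and is at least $cd^2/\mu-C$. The remainder in (5) is $O(1+d^{1/p})$. As $L^{1/p}=L^2/\mu$, the claim follows in this range.

Each index $j$ farther from $k$ contributes at least $c(1+|\theta_j|^2)$ to $\sum^m(1-|\theta_j|^2)$ if $|\delta_j|\le1/10$. There are boundedly many other indices, and each contributes at least $1+|\theta_j|^2-C$. Hence $D\ge cH$ for $d>\mu/2$.

(b) We have $\mu^{2/3}\le L\le\mu$. Part (a) and Markov's inequality therefore give

$$P\{x<H(M)\le2x\}\le C_q(L/x)^{q/2}\qquad(x\ge C_0L)$$

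for every $q>2$. Summing over dyadic $x$ bounds the moments of $H(M)$. Applying the Cauchy–Schwarz inequality on each of these events bounds those of $V(M)$.

Finally, $D(m_0)\le-Q(m_0)$. Outside a negligible event, Lemma 1 gives $n\pi I(k)<n/2<\sum_{j\le n}|\varepsilon_j|^2$, which forces $m_0\le n$. ∎

We now examine $\hat m$ when $p\ge2$. Outside a negligible event, $|\hat c_j-c_j|\le n^{-1/4}$ for $j\le4J$. By (2) and $\sum|\delta_j|^2\le C$, we then have $T_J/T_{2J}\to2^{2r+1}$ uniformly, so that $\hat r=r$. We may therefore compute $N$ and $\hat\Delta$ with the true $r$. Then $N\asymp L$. Put

$$a=\hat\Delta/\Delta-1=N^{-1}\sum_{N<j\le2N}\operatorname{Re}(\delta_j+\varepsilon_j/\omega_j),\qquad\rho=L^{-1/2}+\Big(\sum_{j>N}|\delta_j|^2\Big)^{1/2}.$$

Since $|\omega_j|\ge cL^{1/2}$ for $j\le2N$, Lemma 1 gives

$$\|a\|_q\le N^{-1}\Big|\sum_{N<j\le2N}\delta_j\Big|+C_qL^{-1}\le C_q\rho L^{-1/2}.\tag{6}$$

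By (3), outside a negligible event $\hat m$ minimizes $A+\Pi$ over an interval containing $[2\mu/3,3\mu/2]$ and contained in $[\mu/4,4\mu]$, where

$$\Pi(m)=2\sum\nolimits^m\operatorname{Re}\{\bar y_j\omega_j(\delta_j-a)\}.\tag{7}$$

Set $\Pi=0$ outside $[\mu/4,4\mu]$. Within that range $|\omega_j|\le C$ and $\|y_j\|_q\le C_q$. The sum of the moduli of $d$ terms of (7) thus has $L^q$ norm at most $C_q\rho(d^{1/2}+dL^{-1/2})$. Hence $\Pi/\rho$ is tame. As $\rho\le C$, Lemma 2(b) applies to $\hat m$ with $U=-Q-\Pi$. Outside a negligible event $A(\hat m)-A(m_0)\le\Pi(m_0)-\Pi(\hat m)$, and so

$$E\{A(\hat m)-A(m_0)\}\le C\rho L^{1/2}.\tag{8}$$

Let $W$ be a two-sided standard Brownian motion and put $\kappa=E\max_t\{W(t)-t^2\}$. Its value is $0.7906\ldots$ (Janson, Louchard and Martin-Löf (2010), equations (1.7) and (2.5)).

**THEOREM 1.** *Suppose (H) holds and $f^{(r+1)}\in L^2$. Put $\sigma^2=2\pi\int f^2$. Then each of $EI(\hat m)$, $EI(m_0)$ and the infimum of $EI(M)$ over all rules $M$ equals*

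$$\min_mEI(m)-\frac{\kappa\sigma^{4/3}}{n\pi}\Big(\frac\mu{r+1}\Big)^{1/3}+o(\mu^{1/3}/n).$$

*If $f^{(r+1)}\in L^3$, the first term may be replaced by $(2r+2)\mu/\{(2r+1)n\pi\}$.*

For example, if $r=0$ and $f'\in L^3$, then

$$EI(\hat m)=2\pi^{-1}|\Delta|n^{-1/2}-\pi^{-1}\kappa\sigma^{4/3}|\Delta|^{1/3}n^{-5/6}+o(n^{-5/6}).$$

PROOF. For fixed $f$ we have $\rho\to0$, so by (8) it suffices to treat $m_0$. By (5), $L^{-1/2}D(k+\lfloor tL\rfloor)\to st^2$ locally uniformly. With Lemma 2(a), this gives $\min D=o(L^{1/2})$.

We use Theorem 1.1 of Zhai (2018). Given $n$ i.i.d. centred vectors in $\mathbb R^d$ of length at most $\beta$, their sum divided by $n^{1/2}$ can be coupled with a Gaussian vector of the same covariance at $L^2$ distance at most $5d^{1/2}\beta(1+\log n)n^{-1/2}$.

Apply this to the $\varepsilon_j$ with $|j-k|\le TL$, for fixed $T$. The distance from the Gaussian vector $(Z_j)$ is $O(Ln^{-1/2}\log n)=o(1)$. The partial sums of $|\varepsilon_j|^2$ and $|Z_j|^2$ therefore differ by $o_p(L^{1/2})$.

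Let $\psi$ be a step function on $[-T,T]$. Then

$$L^{-1/2}\sum_j\psi\{(j-k)/L\}(|Z_j|^2-E|Z_j|^2)$$

is a linear combination of independent centred $\chi^2_1$ variables, with coefficients $O(L^{-1/2})$. By (4), $\operatorname{Cov}(|Z_j|^2,|Z_l|^2)=|c_{j-l}|^2+O(\mu^{-2})$. Since $\sum_{j\in\mathbb Z}|c_j|^2=\sigma^2$, the combination is asymptotically normal with variance $\sigma^2\int\psi^2$. Lemma 1 supplies tightness. Hence, weakly on compact intervals,

$$L^{-1/2}A(k+\lfloor tL\rfloor)\Rightarrow X(t)=st^2+\sigma W(t).\tag{9}$$

By Lemma 2, $(m_0-k)/L$ is tight, so $L^{-1/2}A(m_0)\Rightarrow\min X$ jointly with (9). Also $0\ge A(m_0)\ge\min D+Q(m_0)$, which gives uniform integrability. Brownian scaling shows that $E\min X=-\kappa\sigma^{4/3}s^{-1/3}$. This proves the first assertion.

For the second, (2) gives

$$n\pi EI(k)=\frac{2s\mu}{2s-1}-\frac2\Delta\operatorname{Re}\int f^{(s)}\Psi+O(1),\qquad\Psi(u)=\sum_{j>k}(\mu/j)^{2s}(-1)^je^{iju}.$$

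Summation by parts gives $|\Psi(u)|\le C\min\{\mu,(\pi-|u|)^{-1}\}$. Hence $\|\Psi\|_{3/2}\le C\mu^{1/3}$ and $\|\Psi\|_1\le C\log\mu$. Splitting $f^{(s)}$ into a bounded function and one of arbitrarily small $L^3$ norm shows that the integral is $o(\mu^{1/3})$. ∎

## 3. Minimax rates for truncation rules.

Fix $r\ge0$, $K\ge1$ and $0<b\le1/20$. Let $\mathcal F_p$ consist of the densities satisfying (H) with

$$\|f^{(r+1)}\|_p\le K,\qquad\inf f\ge b,\qquad|\Delta|\ge b.$$

On this class $\mu\asymp\nu=n^{1/(2r+2)}$. With infima over all rules $M=M(X_1,\dots,X_n)\in\{0,1,\dots\}$, define

$$\mathcal R_n=\inf_M\sup_{\mathcal F_p}nE\{I(M)-I(m_0)\},\qquad\mathcal P_n=\inf_M\sup_{\mathcal F_p}P\{I(M)>I(m_0)\}.$$

**THEOREM 2.** (i) *If $1\le p\le2$, then $\mathcal R_n\asymp\nu^{p/(4p-2)}$ and $\liminf\mathcal P_n>0$.*

(ii) *If $2<p<\infty$, then*

$$\mathcal R_n=\nu^{(4-p)/(3p)+o(1)},\qquad\mathcal P_n=\nu^{-(p-2)/(3p)+o(1)}.$$

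*Both exponents in (ii) are attained by $\hat m$, which does not depend on $r,p,K$ or $b$.*

Weak convergence cannot distinguish neighbouring indices, so part (ii) needs two further lemmas. Call a centred Gaussian vector *regular* if its real covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$.

**LEMMA 3.** *If regular vectors $Z,Z'$ have covariances $\Gamma,\Gamma'$ at Hilbert–Schmidt distance at most $x\le(\log n)^{-2}$, then for every Borel set $F$,*

$$P(Z\in F)\le(1+Cx\log^2n)P(Z'\in F)+O(n^{-10}).$$

PROOF. The logarithm of the ratio of the two densities, evaluated at $Z$, is $\frac12\sum\{(\gamma_l-1)G_l^2-\log\gamma_l\}$. Here the $G_l$ are independent standard normal variables and the $\gamma_l$ are the eigenvalues of $\Gamma^{1/2}\Gamma'^{-1}\Gamma^{1/2}$. Since $\sum(\gamma_l-1)^2\le Cx^2$, the logarithm has mean $O(x^2)$. By Bernstein's inequality it exceeds $Cx\log^2n$ only on a negligible event. ∎

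By *rescaling with weights* $v_j\in[-\frac12,\frac12]$ we mean replacing $Z_j$ by $(1+v_j)^{1/2}Z_j$. This preserves regularity and changes the covariance by at most $C(\sum v_j^2)^{1/2}$ in Hilbert–Schmidt norm.

Let $\mathcal W$ be an interval of at most $n$ integers containing $k$, and let $(Z_j)_{j\in\mathcal W}$ be a regular complex vector. For constants $t_j$ put $S(m)=\sum^m(|Z_j|^2-t_j)$, and define

$$\Omega_l(x)=\{S(m)-S(l)\ge x|m-l|^{1/2}\text{ for all }m\in\mathcal W\}.$$

Thus $\Omega_l(0)$ is the event that $l$ minimizes $S$. Ties have probability zero. Write $B(l,m)=\{j:\min(l,m)<j\le\max(l,m)\}$.

**LEMMA 4.** *If $\sum_{B(l,m)}t_j\ge|m-l|/8$ for all $m\in\mathcal W$, then for $x>0$,*

$$P\{\Omega_l(0)\setminus\Omega_l(x)\}\le Cx\log^3n\;P\{\Omega_l(0)\}+O(n^{-10}).$$

PROOF. We may assume $x\log^3n\le1$. Rescale with weights $8x(j-l)^{-1/2}$ for $j>l$ and $-8x(l+1-j)^{-1/2}$ for $j\le l$.

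Suppose $\Omega_l(0)$ occurs, and let $B=B(l,m)$ have length $d$. If $m>l$, then $\sum_B|Z_j|^2\ge\sum_Bt_j$, so the rescaled sum is at least $(1+8xd^{-1/2})\sum_Bt_j$. If $m<l$, it is likewise at most $(1-8xd^{-1/2})\sum_Bt_j$. The rescaled vector therefore satisfies the inequalities defining $\Omega_l(x)$.

Since $\sum v_j^2\le Cx^2\log n$, Lemma 3 gives $P\{\Omega_l(0)\}\le(1+Cx\log^3n)P\{\Omega_l(x)\}+O(n^{-10})$. As $\Omega_l(x)\subset\Omega_l(0)$, the lemma follows. ∎

PROOF OF THEOREM 2.

*Step 1: the upper bound for $p\le2$.* Let $M$ minimize the usual risk estimate $\sum_{j\le m}(2-|y_j|^2)$ over $0\le m\le n$. We have

$$\sum\nolimits^m(2-|y_j|^2)=D(m)-Q(m)-\Lambda(m)+O(1)=A(m)-V(m)+O(1),$$

where $V=2Q+\Lambda$. Lemma 2(b) applies to $M$. Outside a negligible event, $A(M)-A(m_0)\le|V(M)|+|V(m_0)|+C$. Hence $\mathcal R_n\le C\nu^{p/(4p-2)}$.

*Step 2: Gaussian approximation for $p>2$.* Fix a small $\alpha>0$, and put

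$$\lambda=n^\alpha,\qquad w=\lceil\lambda L\rceil,\qquad\mathcal W=\{m:|m-k|\le2w\},\qquad\eta=L^{1/p-1/2}.$$

Write $x\lesssim y$ if $x\le C\lambda^{C'}y$, where $C'$ does not depend on $\alpha$. Since $\alpha$ is arbitrary, such factors do not affect the exponents. The orders claimed in (ii) are $\eta^2L^{1/2}$ and $\eta$.

We use Theorem 1 of Bonis (2020), specialized to bounded vectors. Given $n$ i.i.d. centred vectors in $\mathbb R^d$ with identity covariance and squared length at most $C_1d$, and given $q\ge2$, their sum divided by $n^{1/2}$ can be coupled with a standard Gaussian vector at $L^q$ distance at most $C(q,C_1)\,dn^{-1/2}$.

As $f\ge b$, this applies to $(\varepsilon_j)_{j\in\mathcal W}$ after standardization. Take $q$ large and recall that $n^{1/2}\ge cL^{3/2}$. We obtain a regular vector $Z$, with the same covariance as $(\varepsilon_j)$, whose Euclidean distance from $(\varepsilon_j)$ is at most $\lambda^2L^{-1/2}$ outside a negligible event.

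Define $S$ with $t_j=|\theta_j|^2$. Outside a negligible event we also have $\max_{\mathcal W}|\varepsilon_j|\le\lambda$, and then

$$|A(m)-A(l)-S(m)+S(l)|\lesssim L^{-1/2}|m-l|^{1/2}\qquad(l,m\in\mathcal W).\tag{10}$$

Let $(Z_j^\circ)_{j\in\mathbb Z}$ be the stationary centred complex Gaussian sequence with $EZ_j^\circ\bar Z_l^\circ=c_{j-l}$ and $EZ_j^\circ Z_l^\circ=0$. Its restriction to $\mathcal W$ is regular. By (4), the covariance of this restriction is within $Cw/\mu$ of that of $Z$ in Hilbert–Schmidt norm.

*Step 3: the error in the criterion for $p>2$.* Define $\delta_j$ for all integers $j$ by the integral in (2). The kernel $\Phi_d(u)=\sum_{j=1}^d(-1)^je^{iju}$ satisfies $\|\Phi_d\|_q\le C_qd^{1-1/q}$ for $q>1$. Hölder's inequality and Parseval's identity give

$$\Big|\sum_{l<j\le l+d}\delta_j\Big|\le Cd^{1/p},\qquad\sum_{l\in\mathbb Z}\Big|\sum_{l<j\le l+d}\delta_j\Big|^2\le C\|f^{(s)}\Phi_d\|_2^2\le Cd^{1+2/p}.\tag{11}$$

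For $l\in\mathcal W$ put

$$\zeta_l=\max_{m\in\mathcal W,\,m\ne l}|m-l|^{-1/2}\Big\{\Big|\sum_{B(l,m)}\delta_j\Big|+\Big(\sum_{B(l,m)}|\delta_j|^2\Big)^{1/2}\Big\}.$$

We bound these numbers by the Rademacher–Menshov decomposition. If $2^u\le d<2^{u+1}$, then $(l,l+d]$ is a disjoint union of at most $u+1$ blocks $(l+t2^v,l+(t+1)2^v]$, with integers $0\le v\le u$ and $0\le t<2^{u+1-v}$. With the maximum taken over this range of $d$, (11) gives

$$\sum_l\max_d\frac1d\Big|\sum_{l<j\le l+d}\delta_j\Big|^2\le C(u+1)\sum_{v\le u}2^{-v}2^{v(1+2/p)}\le C(u+1)2^{2u/p}.$$

Over the same range, $\sum_l\max_dd^{-1}\sum_{l<j\le l+d}|\delta_j|^2\le C$. Intervals to the left of $l$ are treated in the same way. Summing over $u$, we find

$$\sum_{l\in\mathcal W}(\eta+\zeta_l)^2\lesssim L^{2/p}=L\eta^2.\tag{12}$$

By (6), (11) and Lemma 1, outside a negligible event we have $|a|\le\lambda L^{1/p-1}$ and

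$$\Big|\sum_B\bar\varepsilon_j\omega_j\delta_j\Big|\le\lambda\Big(\sum_B|\delta_j|^2\Big)^{1/2}\quad\text{for all intervals }B\subset\mathcal W.$$

In (7), expand $\bar y_j\omega_j\delta_j=|\omega_j|^2(\delta_j+|\delta_j|^2)+\bar\varepsilon_j\omega_j\delta_j$. Using $|\omega_j|^2=1+O(w/\mu)$ and $\sum|\delta_j|^2\le C$, we obtain

$$|\Pi(m)-\Pi(l)|\lesssim(\eta+\zeta_l)|m-l|^{1/2}\qquad(l,m\in\mathcal W).\tag{13}$$

*Step 4: no single index is likely to be the minimizer.* We claim that, for $p>2$,

$$P\{\Omega_l(0)\}\lesssim L^{-1}\qquad(|l-k|\le w).\tag{14}$$

By (11), the average of $t_j$ over any $d$ consecutive indices in $\mathcal W$ differs from 1 by at most $u_d=C(d^{1/p-1}+w/\mu)$. Put $w'=L\lambda^{-3}$. Let $F_l$ be the set of sequences $z$ such that

$$\sum\nolimits^m(|z_j|^2-1)>\sum\nolimits^l(|z_j|^2-1)\quad\text{whenever }\lambda\le|m-l|\le w'.$$

For $1\le d\le w'$, give the indices $l+d$ and $l+1-d$ the weights $2u_{\max(d,\lambda)}$ and $-2u_{\max(d,\lambda)}$ respectively. Give all other indices weight zero. For $d\ge\lambda$ we have $(1-u_d)(1+2u_d)>1$ and $(1+u_d)(1-2u_d)<1$. Hence on $\Omega_l(0)$ the rescaled vector lies in $F_l$.

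The sum of the squared weights is at most

$$C(\lambda^{2/p-1}+w'w^2/\mu^2)\le C(\lambda^{2/p-1}+\lambda^{-1}),$$

which decays as a power of $n$. Lemma 3 therefore gives $P\{\Omega_l(0)\}\le2P(Z^\circ\in F_l)+O(n^{-10})$.

The sets $F_l$ and $F_{l'}$ are disjoint if $\lambda\le|l-l'|\le w'$. Among $\lfloor w'\rfloor$ consecutive sets $F_l$, at most $\lambda+1$ can therefore contain $Z^\circ$. By stationarity, $P(Z^\circ\in F_l)\le C\lambda/w'$. This proves (14).

*Step 5: the upper bounds for $p>2$.* We work outside a negligible event. By Lemma 2, both $m_0$ and $\hat m$ lie in $\mathcal W$, where they minimize $A$ and $A+\Pi$ respectively. Also $\max_{\mathcal W}|Q|\le\lambda L^{1/2}$, while $D(m)\ge c\lambda^2L^{1/2}$ for $|m-k|>w$. By (10), the minimizer $l$ of $S$ satisfies $|l-k|\le w$.

Choose nonrandom $x_l\lesssim\eta+\zeta_l$ exceeding the sum of the coefficients of $|m-l|^{1/2}$ in (10) and (13), implied factors included. On $\Omega_l(x_l)$ we have $\hat m=m_0=l$. On $\Omega_l(0)$ we have

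$$A(\hat m)-A(m_0)\le\Pi(l)-\Pi(\hat m)+A(l)-A(m_0)\lesssim(\eta+\zeta_l)L^{1/2}.$$

Moreover,

$$P\{\Omega_l(0)\setminus\Omega_l(x_l)\}\lesssim(\eta+\zeta_l)/L.$$

If $\zeta_l>1/2$, this follows from (14) alone. Otherwise $\sum_{B(l,m)}|1+\delta_j|^2\ge|m-l|/4$, and it follows from Lemma 4 and (14).

Summing over $l$, and using (12) and the Cauchy–Schwarz inequality, we obtain uniformly on $\mathcal F_p$

$$P(\hat m\ne m_0)\lesssim\eta,\qquad E\{A(\hat m)-A(m_0)\}\lesssim\eta^2L^{1/2}.$$

*Step 6: reduction of the lower bounds to two densities.* Take $\Delta=1/10$, and let $f_0$ be the polynomial satisfying (H) with $f_0^{(s)}=\Delta/(2\pi)$ and $\int f_0=1$. It has $\delta_j=0$ for $j\ge1$, $\inf f_0\ge1/(2\pi)-\pi\Delta/6>1/10$, and $\|f_0^{(s)}\|_p\le1/10$. Thus it satisfies the inequalities defining $\mathcal F_p$ strictly.

Let $\gamma$ be a real function supported in $[-2,2]$ with $C^2$ norm $O(h)$, and let $1\le\ell\le\mu/4$. Adding $\gamma\{(j-\mu)/\ell\}$ to $\delta_j$, for $j\ge1$, adds to the density the trigonometric polynomial

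$$\chi(u)=\frac\Delta\pi\sum_{j\ge1}\gamma\{(j-\mu)/\ell\}\operatorname{Re}(g_je^{-iju}).$$

This preserves the total mass, the boundary conditions and $\Delta$. Two summations by parts give $|\chi^{(s)}(u)|\le Ch\min\{\ell,\ell^{-1}(\pi-|u|)^{-2}\}$. From this and the size of the coefficients,

$$\|\chi^{(s)}\|_p\le Ch\ell^{1-1/p},\qquad\|\chi\|_\infty\le Ch\ell\mu^{-s},\qquad n\|\chi\|_2^2\le Ch^2\ell.\tag{15}$$

Fix a smooth $\phi$ supported in $[-2,2]$, with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$. Put $\phi_j=\phi\{(j-\mu)/\ell\}$. Given a base density $f$, let $f_\pm$ be its perturbations by $\gamma=\pm h\phi$. In each application below, (15) shows that $f,f_\pm\in\mathcal F_p$ and $n\|f-f_\pm\|_2^2\le C$.

Since $\int(f/f_\pm)^qf_\pm\le1+C_q\|f-f_\pm\|_2^2$, Hölder's inequality gives, for every event $F$ determined by the sample,

$$P_{f_\pm}(F)\ge c_qP_f(F)^{q/(q-1)}\qquad(q\ge2).\tag{16}$$

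Let $A$ be the centred loss for $f$. By (3), the centred losses for $f_\pm$, as functions of the same sample, are $A\mp G$, where

$$G(m)=2h\sum\nolimits^m\phi_j\operatorname{Re}\bar y_j\omega_j.$$

For any $M$, the excesses of these two losses over their minima have sum at least

$$\Xi=2\min A-\min(A-G)-\min(A+G).$$

Suppose $P_f(\Xi\ge t)\ge\beta$, where $t>0$. Then one of the two excesses is at least $t/2$ with $P_f$-probability at least $\beta/2$. By (16),

$$\mathcal P_n\ge c_q\beta^{q/(q-1)},\qquad\mathcal R_n\ge c_qt\beta^{q/(q-1)}.\tag{17}$$

Below, $c_0$ is a sufficiently small positive constant.

*Step 7: the lower bounds for $p<2$.* Take $\ell=c_0L$, and let $f$ have $\delta_j=\phi_j\{(j/\mu)^s-1\}$. Applying (15) with amplitude $\ell/\mu$, and using $L^{2-1/p}=\mu$, shows that $f$ satisfies the inequalities defining $\mathcal F_p$ with a fixed margin.

Now $|\theta_j|\ge1$ for $j\le k$, $|\theta_j|\le1$ for $j>k$, and $|\theta_j|=1$ for $|j-\mu|\le\ell$. Hence $D\ge-C$, and $D(m_1)=O(1)$ at $m_1=k+\lfloor\ell\rfloor$. Lemmas 1 and 2 give $E|2A(m_0)-A(m_1)|\le CL^{1/2}$.

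Take $h=K_1L^{-1/2}$. Any fixed $K_1$ is admissible for large $n$, since $h\ell^{1-1/p}\to0$. With probability tending to one, $G(m_1)\ge ch\ell$. As $A(k)=G(k)=0$,

$$\Xi\ge2A(m_0)-A(m_1)+G(m_1).$$

For $K_1$ large it follows that $P_f(\Xi\ge L^{1/2})\ge1/2$, and (17) applies.

*Step 8: the lower bounds for $p=2$.* Take $f=f_0$, $\ell=L$ and $h=c_0L^{-1/2}$. By Lemma 1, $L^{-1/2}G(k+\lfloor tL\rfloor)\to2c_0t$ in probability, uniformly on $[-1,1]$. By (9) and the joint convergence of the minimum, $L^{-1/2}\Xi$ is bounded below by a variable converging in law to

$$2\min X-\min_{|t|\le1}\{X(t)-2c_0t\}-\min_{|t|\le1}\{X(t)+2c_0t\}.$$

This exceeds $2c_0$ when $|X|\le c_0/4$ on $[-1,1]$ and $X\ge-c_0/2$ everywhere. That event has positive probability, because Brownian motion has full support on compact intervals, has independent increments, and is $o(t^2)$ at infinity. Again (17) applies, and (i) is proved.

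*Step 9: the lower bounds for $p>2$.* Take $f=f_0$ and $\ell=3w$. Choose $h$ between $c_0\ell^{1/p-1}/2$ and $c_0\ell^{1/p-1}$ so that $h\mu/s$ is an integer. For a sequence $z$ put

$$S_z(m)=\sum\nolimits^m(|z_j|^2-1)+s(m-k)^2/\mu.$$

Let $\tau(u)$ minimize $S_{Z^\circ}(m)-um$ over $m\in\mathbb Z$.

The Gaussian quadratic form $\sum_B(|Z_j^\circ|^2-1)$ has variance at most $\sigma^2|B|$, and hence $L^q$ norm at most $C_q|B|^{1/2}$. Also $h\le L^{-1/2}$. Móricz's inequality and the dyadic argument of Lemma 2(b) therefore give $\|\tau(u)-k\|_q\le C_qL$ for $|u|\le h$. In particular, $\tau(-h)\le\tau(0)\le\tau(h)$ all lie in $\mathcal W$ outside a negligible event.

Completing the square and using stationarity, we see that $\tau(h)$ has the law of $\tau(-h)+h\mu/s$. Thus $Y=\tau(h)-\tau(-h)\ge0$ satisfies

$$EY=h\mu/s.$$

Small values of $Y$ contribute little to this mean. Put $d_0=L/\lambda$. If $0<Y\le d_0$ and $l=\tau(0)$, then one of the indices $m=\tau(\pm h)$ differs from $l$ and satisfies

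$$S_{Z^\circ}(m)-S_{Z^\circ}(l)\le h|m-l|<2hd_0^{1/2}|m-l|^{1/2}.$$

Apply Lemma 4 to $S_{Z^\circ}$, for which $t_j=1+O(w/\mu)$ on $\mathcal W$, and sum over $l$. This gives

$$E(Y;\,Y\le d_0)\le Chd_0^{3/2}\log^3n+O(n^{-8})=o(h\mu).$$

Let $F$ be the set of $z$ for which $S_z(m)\mp hm$ have minimizers $m_\pm$ on $\mathcal W$ with $m_+-m_->d_0$. Since $Y\le4w$ outside a negligible event and $\|Y\|_2\le CL$, we have $P(Z^\circ\in F)\ge ch\mu/w$. By Lemma 3,

$$P(Z\in F)\ge ch\mu/w\gtrsim\eta.$$

Outside a negligible event, $m_0\in\mathcal W$ and, uniformly on $\mathcal W$,

$$|A(m)-S_Z(m)|\lesssim1,\qquad|G(m)-2h(m-k)|\lesssim1.$$

The first bound follows from (10) and the expansion after (5). The second follows from Lemma 1 and $|\omega_j|^2=1+O(w/\mu)$.

If $Z\in F$, adding the inequalities defining $m_\pm$ gives

$$S_Z(m_+)+S_Z(m_-)-h(m_+-m_-)\le2\min_{\mathcal W}S_Z.$$

Evaluating $A\mp G$ at $m_\pm$, we conclude that for sufficiently small $\alpha$,

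$$\Xi\ge hd_0-C\lambda^{C'}\ge hd_0/2\gtrsim L^{1/p}=\eta L^{1/2}.$$

Thus (17) holds with $\beta\gtrsim\eta$ and $t\gtrsim\eta L^{1/2}$. Taking $q$ arbitrarily large and $\alpha$ arbitrarily small proves (ii). ∎
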